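# Coordinating Double Integrator Robots: A Short Proof of Convexity and Global Optimality

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short proof of the theorem of Peng and Akella that the minimum time for a double integrator with bounded velocity and acceleration to traverse a path segment is a convex, continuously differentiable function of the endpoint velocities. Up to a linear term, this time is an increasing convex function of a single Euclidean norm, and both properties follow at once. We then derive their global optimality results for multiple robot coordination. These concern schedules in which robots can stop in every segment, or in every collision-free segment. In the second case one nonconvex constraint of their model must be relaxed. We prove that the relaxation is exact when collision-free and collision segments alternate, with collision-free segments first and last.**

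## I. Introduction

This paper concerns the convexity theorem behind Peng and Akella's method [6] for minimum time coordination of double integrator robots. Their method divides each path into segments and optimizes the times and velocities at the segment endpoints with a mixed integer nonlinear program (MINLP). Its guarantee of global optimality rests on the cornerstone result of that paper [6, Theorem 5.4]: the minimum traversal time $\tau^{min}$ of a segment is convex and $\mathcal C^1$ in the two endpoint velocities.

The formula for $\tau^{min}$ has two branches. The proof in [6] compares the branches, shows each to be convex through its Hessian, and matches their gradients along a curve. It then applies a lemma on gluing convex functions, for which it refers to [4].

We observe that, apart from a linear term, both branches depend on the velocities only through one Euclidean norm. What remains is a function of one variable whose derivative is a multiple of $\max(1,x/v_{max})$. The resulting proof takes a few lines and needs no Hessians, gradient matching, or gluing lemma. It covers all parameter values, and the whole plane of endpoint velocities.

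Section II discusses earlier work, and Sections III and IV set up the problem. Section V proves the theorem, using only the formula (2) for $\tau^{min}$. Sections VI and VII derive the global optimality results for fixed paths and roadmaps under the stopping assumptions of [6], and repair a gap concerning the feasible velocity constraint. No lemma of [6] is assumed.

## II. Related Work

*Multiple Robot Coordination:* The segment model and the traversal time formulas are due to Peng and Akella [5], [6]. The proof in [6] is the only earlier proof of the convexity theorem that we know; we have not seen the thesis [4]. The algebraic identity that we use appears in other notation in [6, Lemma 5.1], where it serves to compare the two branches. The idea of moving spare time into a neighboring segment, used in Section VI, comes from [6, Theorem 6.9]. Altché, Qian, and de La Fortelle [1] instead discretize time to obtain a mixed integer linear program. They also note that second-order cone constraints describe the states reachable in a step of fixed duration.

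*Trajectory Planning:* Verscheure et al. [7] make time-optimal path tracking for one robot convex by taking the squared path velocity as the variable. Here the variables are the velocities themselves, together with the segment times.

*Convex Analysis:* The one-variable function in our proof is twice the reverse Huber ("berhu") penalty of Owen [3]. The composition rule we apply to it is standard [2, Section 3.2.4].

## III. Coordination Problem Review

Each of $n$ robots moves forward along a given path, starting and ending at rest. Every path is divided into *collision segments*, on which the robot may meet another robot, and *collision-free segments*. The goal is to minimize the time at which the last robot finishes.

### A. A Single Robot on a Segment

Fix a segment length $S>0$, an acceleration bound $a=a_{max}>0$, and a velocity bound $V=v_{max}>0$. Let $u$ and $w$ be the entry and exit velocities. A *profile* of duration $\tau$ is an $a$-Lipschitz function $v:[0,\tau]\to[0,V]$ with $v(0)=u$ and $v(\tau)=w$. It is a *traversal* if $\int_0^\tau v=S$. We write $x_+=\max(x,0)$.

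### B. Minimum Traversal Time

For $(u,w)\in\mathbb R^2$, define

$$r=\sqrt{aS+\tfrac12(u^2+w^2)},\tag{1}$$

$$a\,\tau^{min}(u,w)=\begin{cases}2r-u-w, & r\le V,\\[2pt] r^2/V+V-u-w, & r>V.\end{cases}\tag{2}$$

This is the function of [6, Equation (2)]. In that paper's notation, the set $\mathcal B$ is $\{r\le V\}$, and the branches are $\tau_b^{min}=\frac{r-u}{a}+\frac{r-w}{a}$ and $\tau_a^{min}=\frac{r^2-V^2}{aV}+\frac{V-u}{a}+\frac{V-w}{a}$.

Two further conditions will appear, the *feasible velocity constraint*

$$|u^2-w^2|\le 2aS\tag{3}$$

and the stronger *stopping constraint*

$$u^2+w^2\le 2aS.\tag{4}$$

For completeness, we derive from the dynamics the known facts that connect these formulas to motions.

**Lemma 3.1:** Let $u,w\in[0,V]$.

(a) A traversal exists if and only if (3) holds. In that case the least duration is $\tau^{min}$, and $a\tau^{min}\ge|u-w|$.

(b) If (4) holds, every $\tau\ge\tau^{min}$ is the duration of a traversal.

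*Proof:* (a) Integrating $|(v^2)'|\le 2av$ shows that (3) is necessary. Assume (3), which says that $r\ge\max(u,w)$. Since $r^2/V+V\ge 2r$, we get $a\tau^{min}\ge 2r-u-w\ge|u-w|$.

Any profile has $a\tau\ge|u-w|$, and for each such $\tau$ the largest profile is

$$\overline v(t)=\min\{u+at,\ V,\ w+a(\tau-t)\}.$$

Put $p=(a\tau+u+w)/2$. The region under $\overline v$ comes from a triangle of height $p$ with sides of slope $\pm a$. We remove its tip above $V$, and its two bottom corners, of heights $u$ and $w$. Thus $a\int\overline v=p^2-(p-V)_+^2-\frac12(u^2+w^2)$, or

$$a\Big(\int_0^\tau\overline v-S\Big)=p^2-(p-V)_+^2-r^2.\tag{5}$$

The right side is strictly increasing in $p\ge0$. It vanishes at $p=r$ if $r\le V$, and at $p=(r^2/V+V)/2$ if $r>V$. In both cases this is $\tau=\tau^{min}$. So $\overline v$ is a traversal at this duration, and no shorter traversal exists.

(b) The profile $\underline v(t)=\max\{u-at,\ 0,\ w-a(\tau-t)\}$ satisfies

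$$\int\underline v\le\frac{u^2+w^2}{2a}\le S\le\int\overline v .$$

Some convex combination of $\underline v$ and $\overline v$ is therefore a traversal. ∎

## IV. Coordination of Multiple Robots: MINLP Formulation

We follow the formulation of [6]. Robot $i$ enters its $k$th segment at time $t_{ik}$ with velocity $v_{ik}$, and spends time $\tau_{ik}$ there. Whenever segment $k$ of robot $i$ conflicts with segment $h$ of robot $j$, a binary variable $\delta_{ijkh}$ decides which robot must leave before the other enters. With $M$ a large constant, we minimize $C_{max}$ subject to

$$\begin{aligned}
&C_{max}\ge t_{i,last}+\tau_{i,last},\qquad t_{i(k+1)}=t_{ik}+\tau_{ik},\qquad t_{ik}\ge0,\\
&t_{jh}-t_{i(k+1)}+M(1-\delta_{ijkh})\ge0,\\
&t_{ik}-t_{j(h+1)}+M\delta_{ijkh}\ge0,\\
&0\le v_{ik}\le v_{i,max},\qquad\text{zero initial and final velocities.}
\end{aligned}\tag{6}$$

A *schedule* is a solution of (6) in which every segment has a traversal with the assigned duration and endpoint velocities. All optimality statements below refer to schedules in this sense. By Lemma 3.1, a schedule satisfies (3) and $\tau\ge\tau^{min}$ on every segment. We call (6) together with these two constraints the *base model*. An MINLP is called *convex* if it becomes a convex program when the binary variables are allowed to range over $[0,1]$.

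One caution is needed. The set defined by (3) is asserted to be convex in [6, Lemma 4.1], but in general it is not. For $2aS=9$ and $V\ge5$, it contains $(0,3)$ and $(4,5)$ but not their midpoint $(2,4)$. This does not affect the theorem on $\tau^{min}$, and we deal with its consequences in Section VI.

## V. Differentiability and Convexity of $\tau^{min}$

**Theorem 5.1** ([6, Theorem 5.4])**:** For all $S,a,V>0$, the function $\tau^{min}$ is convex and $\mathcal C^1$ on $\mathbb R^2$.

*Proof:* Since $r^2/V+V=2r+(r-V)^2/V$, formula (2) reads

$$a\,\tau^{min}=h(r)-u-w,\qquad h(x)=2x+\frac{(x-V)_+^2}{V}.\tag{7}$$

The function $r=\big\|\big(\sqrt{aS},\,u/\sqrt2,\,w/\sqrt2\big)\big\|_2$ is the Euclidean norm of an affine map that never vanishes, so it is convex and smooth. The derivative $h'(x)=2\max(1,x/V)$ is continuous, positive, and nondecreasing, so $h$ is $\mathcal C^1$, increasing, and convex. Hence $h(r)$ is $\mathcal C^1$ and convex, and so is $\tau^{min}$. ∎

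## VI. Finding a Global Optimal Schedule

### A. Assumptions

The assumptions and the first three models below are those of [6].

**Assumption 6.1:** Constraint (4) is imposed on every segment.

**Assumption 6.2:** Constraint (4) is imposed on every collision-free segment.

**Assumption 6.3:** On every collision segment, $\tau=\tau^{min}$.

**Assumption 6.4:** Collision-free and collision segments alternate along each path. The first and last segments are collision-free, in keeping with the collision-free start and goal configurations of [6].

**Definition 6.5:** *MINLP-I* is the base model with Assumption 6.1. *MINLP-II* is the base model with Assumption 6.2, and *MINLP-III* adds Assumption 6.3 to MINLP-II. Finally, *MINLP-II′* is MINLP-II with (3) replaced by the linear constraints

$$a\tau\ge u-w,\qquad a\tau\ge w-u.\tag{8}$$

The last model is needed because MINLP-II retains the nonconvex constraint (3) on collision segments. Constraint (8) is [6, Equation (5)] with the variable $\tau$ in place of the function $\tau^{min}$.

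### B. Global Optimality Results

The next three theorems correspond to [6, Theorems 6.7–6.9]. We state the stopping assumption explicitly in each, since it restricts the schedules being compared.

**Theorem 6.6** (Global Optimality Result I)**:** MINLP-I is convex, and its feasible points are exactly the schedules satisfying Assumption 6.1. If it is feasible, a global optimum exists and is obtained by solving finitely many convex programs.

*Proof:* Since (4) implies (3), we may delete (3). The remaining nonlinear constraints are (4) and $\tau^{min}-\tau\le0$, which are convex by Theorem 5.1. Lemma 3.1 identifies the feasible points with the stated schedules.

Each of the finitely many choices of the binary variables leaves a convex program. If that program is feasible, it attains its minimum: all times and durations lie in $[0,C_{max}]$ and the velocities are bounded, so its sublevel sets are compact. The best of these minima is a global optimum. ∎

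**Theorem 6.7** (Global Optimality Result II)**:** MINLP-II′ is convex, and attains its minimum if it is feasible. The optimal values of MINLP-II′ and MINLP-II are lower bounds on the completion time of every schedule satisfying Assumption 6.2. A feasible point of MINLP-III that attains either bound is globally optimal among these schedules.

*Proof:* Convexity and attainment follow as before, since (8) is linear. By Lemma 3.1, the feasible sets are nested:

$$\text{III}\ \subseteq\ \{\text{schedules satisfying Assumption 6.2}\}\ \subseteq\ \text{II}\ \subseteq\ \text{II}'.\tag{9}$$

The remaining claims follow from (9). ∎

**Theorem 6.8** (Global Optimality Result III)**:** Under Assumption 6.4, one pass over the collision segments turns any feasible point of MINLP-II′ into a feasible point of MINLP-III with the same $C_{max}$ and binary variables. Hence MINLP-II′, MINLP-II, and MINLP-III have the same optimal value. An optimum of MINLP-II′ or MINLP-II yields a schedule that is globally optimal among those satisfying Assumption 6.2.

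*Proof:* Consider a collision segment with values $(u,w,\tau)$, and suppose first that $u\le w$. Replace $w$ and $\tau$ by

$$w'=\min\big\{w,\sqrt{u^2+2aS}\big\},\qquad \tau'=\tau^{min}(u,w').$$

The segment now satisfies (3) and Assumption 6.3. The time saved is

$$\tau-\tau'\ge (w-w')/a.\tag{10}$$

Indeed, if $w'=w$, this is just $\tau\ge\tau^{min}$. Otherwise $r(u,w')=w'\le V$, so $a\tau'=w'-u$, while $a\tau\ge w-u$ by (8).

Give the saved time to the next segment, which is collision-free, so that its exit time is unchanged. Lowering its entry velocity from $w$ to $w'$ preserves (4), and hence (3). It also does not increase that segment's $h(r)$, so by (7) its minimum traversal time rises by at most $(w-w')/a$. By (10), the added time covers this rise.

If $u>w$, do the same with time reversed: lower $u$ if necessary, delay the entry, and give the saved time to the preceding segment.

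In either case the time interval spent in the collision segment can only shrink, so (6) still holds. No other collision segment changes, and neither does any robot's finishing time. After all collision segments are treated, we have a feasible point of MINLP-III. The other claims follow from (9). ∎

## VII. Coordination on Roadmaps

In the roadmap model of [6, Section VII], each candidate path $I$ has its own segment variables and a binary selector $\chi_I$. The selectors of each robot sum to one. The completion constraint for path $I$ is relaxed by $(1-\chi_I)M$. The collision constraints between paths $I$ and $J$ of different robots are relaxed by $(2-\chi_I-\chi_J)M$.

**Corollary 7.1:** Theorems 6.6–6.8 hold for the roadmap model when their assumptions are imposed on every candidate path.

*Proof:* The new terms are linear, so convexity is unaffected, and the inclusions (9) are unchanged. All times are at most $C_{max}+M$, so sublevel sets remain compact. The procedure of Theorem 6.8 preserves the binary variables and finishing times, and only shrinks the intervals spent in collision segments. It therefore preserves the modified constraints. ∎

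## VIII. Conclusion

We have shown that the convexity and differentiability of the minimum traversal time follow directly from the identity (7). The coordination results then follow under the stopping assumptions of [6], once the nonconvex constraint (3) is either seen to be redundant or replaced by (8). For alternating paths with collision-free ends, this replacement loses nothing. We make no claim about convexity of the coordination problem without a stopping assumption.

Cone programming was suggested as future work in [6], and our formulas give a direct route to it. With $p=(a\tau+u+w)/2$, the constraint $\tau\ge\tau^{min}$ says that $p\ge0$ and the right side of (5) is nonnegative. Equivalently, there is a $q\ge p-V$ with

$$\big\|\big(\sqrt{aS},\ u/\sqrt2,\ w/\sqrt2,\ q\big)\big\|_2\le p .$$

Thus MINLP-I and MINLP-II′ are mixed integer second-order cone programs. Their computational performance in this form remains to be tested.
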